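# A short proof that bounded-session insecurity for assertions is in NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The insecurity problem asks whether some execution of a cryptographic protocol lets the intruder derive a given secret. Ramanujam, Sundararajan and Suresh studied it for protocols whose messages are existentially quantified equalities between terms built by pairing and encryption. They showed that it is in NP when the number of sessions is bounded (by a constant, or by a number given in unary). Their argument normalizes and types the intruder's proofs, and shrinks the witnesses of quantifiers along with the messages.

We give a shorter proof. Canonical forms for derivable terms turn derivability from a sanitized, consistent knowledge state into syntactic unification. Such derivability is therefore in PTIME, and witnesses need be neither bounded nor guessed. Two direct inductions then show that the messages can be made small. The NP bound extends to conjunction, predicates, *says* and list membership, with list weakening restricted to derivable names.

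## 1 Introduction

### 1.1 Background

In the model of Dolev and Yao [DY83], messages are terms, and a few inference rules describe what can be computed from them. The network belongs to an intruder, who learns everything that is sent and may deliver anything it can derive.

Many protocols also exchange certificates, such as evidence that two ciphertexts contain the same vote. The model of [RSS17] represents these by logical formulas called *assertions*. Existential quantifiers hide the private values, and agents reason about the assertions they receive.

### 1.2 The insecurity problem

A protocol is insecure if the intruder can derive a designated secret at the end of some run. Bounding the number of sessions does not make the search for such a run finite, because the intruder may supply terms of any size. Rusinowitch and Turuani [RT03] showed that, when only terms are exchanged, a value matching no pattern of the protocol can be replaced by a constant. This yields small attacks, and hence an NP algorithm.

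Ramanujam, Sundararajan and Suresh [RSS22, RSS23] call this replacement *zapping*, and extend the NP bound to assertions. The obstacle is that zapping destroys structure which a proof may use.

**Example 1.1.** Suppose the intruder holds the equalities $y\bowtie a$ and $y'\bowtie b$. It can combine them into $(y,y')\bowtie(a,b)$, and later project to recover $y\bowtie a$. If both pairs are zapped, the projection is no longer available.

The projection in this example is a detour. The main task is to show that zapping loses nothing but detours.

### 1.3 Our contribution

We give a self-contained proof of the theorem of [RSS22]: insecurity with at most $K$ sessions, for $K$ fixed or in unary, is in NP (Theorem 5.7). It has three ingredients.

1. **Canonical forms.** We close the known equalities under projection and read off a canonical form for each derivable term. Together with soundness, this one construction removes detours, extracts witnesses, and decides the derivabilities in a run in polynomial time.
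2. **A stronger induction hypothesis for terms.** We prove that zapping preserves a derivable term *together with the components of all its zapped subterms*. This works on arbitrary derivations.
3. **One induction for equalities.** In a proof without detours, any projection that zapping would break has a trivial conclusion.

This dispenses with the rewrite system and termination argument for normalizing equality proofs, the separate small-witness theorem, both kinds of typed proofs, and the tracking of honest agents' witnesses. For derivability from sanitized, consistent states, it also improves the NP bound of [RSS22] to PTIME. The only outside results we use are that Dolev-Yao derivability and syntactic unification take polynomial time.

### 1.4 Related work

The model and the theorem are from [RSS22], and so are several ideas that we keep:

- the reduction to a kernel and witnesses, which we reprove semantically;
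- proofs with no congruence step above a projection, which is one clause of their normal form;
- comparing terms under a single ground substitution before zapping them;
- the observation that a projection between zappable terms is harmless when both are ground.

Zapping goes back to [RT03]. Our definition adapts the one given for ground terms in [RSS25]. Avanesov et al. [ACRT11] likewise shrink a solution by applying one map on terms. Constraint solving [CCZ10] is another route to the NP bound for terms alone.

Our canonical forms come from the classical unification closure on term dags ([PW78]; see [BS01, §2.3]). We apply it while treating terms whose components are not derivable as if they were variables.

### 1.5 Organization of the paper

Section 2 gives the proof systems, and Section 3 solves the derivability problem. Section 4 defines attacks, and Section 5 proves the main theorem. Section 6 treats the extended syntax, and Section 7 lists open directions.

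## 2 The Dolev-Yao model with assertions

### 2.1 Terms

Fix a set $\mathcal N$ of names. It includes the agents, among them the intruder $I$, and the keys. Each key $k$ has an inverse key $k^{-1}$. With $x$ a variable and $n$ a name, terms are given by
$$t,u ::= x\mid n\mid (t,u)\mid \{t\}_u .$$
Names and variables are *atomic*, other terms are *compound*, and terms without variables are *ground*. We write $\mathsf f$ for either constructor, and $\mathsf{st}(\cdot)$ for the set of subterms. Terms are stored as dags.

The set $\mathrm{Der}(S)$ of terms *derivable* from $S$ is the closure of $S$ under the following rules.

- **Constructors:** from $t_0$ and $t_1$ infer $\mathsf f(t_0,t_1)$.
- **Destructors:** from $(t_0,t_1)$ infer $t_i$; from $\{t\}_k$ and $k^{-1}$ infer $t$, where $k$ is a key. The term taken apart is the *major premise*.

The rules create no names or variables, and $\rho(\mathrm{Der}(S))\subseteq\mathrm{Der}(\rho(S))$ for every substitution $\rho$. It is standard that $t\in\mathrm{Der}(S)$ can be decided in polynomial time, by applying the rules within $\mathsf{st}(S\cup\{t\})$ (see [RT03]).

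**Lemma 2.1.** *Let $Z$ be a set of variables not occurring in $S$, and let $t\in\mathrm{Der}(S\cup Z)$.*

*(a) If $t$ contains no variable of $Z$, then $t\in\mathrm{Der}(S)$.*

*(b) If $t=\mathsf f(t_0,t_1)$ contains a variable of $Z$, then $t_0,t_1\in\mathrm{Der}(S\cup Z)$.*

**Proof.** Let $B$ be the set of terms built from $\mathrm{Der}(S)\cup Z$ by constructors. Both claims hold with $B$ in place of $\mathrm{Der}(S\cup Z)$, so it suffices to show that $B$ is closed under destructors. If the major premise contains a variable of $Z$, this follows from (b) for $B$. Otherwise all premises lie in $\mathrm{Der}(S)$ by (a) for $B$, and so does the conclusion. ∎

### 2.2 Formulas

An *assertion* has the form $\alpha=\exists z_1\ldots z_k.\,t\bowtie u$, with $k\ge0$. Its *sides* are $t$ and $u$, and $\mathsf{bv}(\alpha)=\{z_1,\dots,z_k\}$. We identify assertions up to renaming of bound variables, and always choose these distinct and fresh.

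The set $\mathsf{pubs}(\alpha)$ of *public terms* consists of the maximal subterm occurrences in the sides that contain no bound variable.

A *state* $(S;A)$ consists of a finite set of terms and a finite set of assertions. It is *sanitized* if $\mathsf{pubs}(A)\subseteq S$.

### 2.3 Proof system

We write $S;A\vdash_a\alpha$ if $\alpha$ is provable by the rules below, and use $\vdash_{eq}$ for proofs without the two quantifier rules. The left-hand side is $S;A$ unless shown.

| Rule | Premises | Conclusion | Condition |
|---|---|---|---|
| ax | | $\alpha$ | $\alpha\in A$ |
| eq | | $t\bowtie t$ | $t\in\mathrm{Der}(S)$ |
| sym | $t\bowtie u$ | $u\bowtie t$ | |
| trans | $t_1\bowtie t_2,\ \dots,\ t_k\bowtie t_{k+1}$ | $t_1\bowtie t_{k+1}$ | |
| cons | $t_0\bowtie u_0,\ t_1\bowtie u_1$ | $\mathsf f(t_0,t_1)\bowtie\mathsf f(u_0,u_1)$ | |
| proj | $\mathsf f(t_0,t_1)\bowtie\mathsf f(u_0,u_1)$ | $t_i\bowtie u_i$ | $t_0,t_1,u_0,u_1\in\mathrm{Der}(S)$ |
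| ∃i | $\alpha[r/x]$ | $\exists x.\alpha$ | $r\in\mathrm{Der}(S)$, and every occurrence of $x$ in $\alpha$ is abstractable |
| ∃e | $\exists x.\alpha$ and $S\cup\{x\};A\cup\{\alpha\}\vdash\gamma$ | $\gamma$ | $x$ is not free in $S$, $A$ or $\gamma$ |

An occurrence of $x$ in $\alpha$ is *abstractable* if $\mathrm{Der}(S\cup\{x\}\cup\mathsf{bv}(\alpha))$ contains the side in which it lies, and both immediate subterms of every subterm strictly above it.

### 2.4 Remarks about the definitions

Two conventions of [RSS22] need to be made explicit.

- Public terms are maximal *as occurrences*. In $\exists z.\{n\}_z\bowtie\{n\}_k$, both $n$ and $\{n\}_k$ are public. Observation 3.6 of that paper relies on this reading.
- The grammar there puts a key or a variable in key position, but substitutions are unrestricted. We therefore admit any term in that position. Requiring the substitution of a run to put only keys there would not affect our proof: zapping fixes names, and the algorithm can check the requirement.

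The following notion lets us avoid reasoning about positions.

**Definition 2.2.** An assertion $\alpha$ is **readable** from $S$ if its sides lie in $\mathrm{Der}(S\cup\mathsf{bv}(\alpha))$.

**Observation 2.3.** *An assertion is readable from $S$ iff its public terms lie in $\mathrm{Der}(S)$. If $\exists x.\alpha$ is readable from $S$, every occurrence of $x$ in $\alpha$ is abstractable.*

To see this, descend from the root of a side of a readable assertion. Lemma 2.1(b) applies as long as the current term contains a bound variable, and Lemma 2.1(a) applies on reaching a public term. Conversely, the sides are built from public terms and bound variables.

**Lemma 2.4.** *If every member of $A$ is readable from $S$ and $S;A\vdash_a\alpha$, then $\alpha$ is readable from $S$.*

**Proof.** We use induction on the proof. The quantifier-free rules are immediate, using the side condition in the case of proj. For ∃i, a side containing $x$ is covered by abstractability, and any other side is a side of the premise.

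For ∃e, the first premise $\exists x.\alpha$ is readable from $S$, so $\alpha$ is readable from $S\cup\{x\}$. The induction hypothesis then makes $\gamma$ readable from $S\cup\{x\}$, and Lemma 2.1(a) removes $x$. ∎

## 3 The derivability problem

### 3.1 Models

**Definition 3.1.** A **model** $(T,\equiv)$ is a set of terms $T$ with an equivalence relation $\equiv$ on $\mathrm{Der}(T)$ such that, for all $t_0,t_1,u_0,u_1\in\mathrm{Der}(T)$,
$$\mathsf f(t_0,t_1)\equiv\mathsf f(u_0,u_1)\iff t_0\equiv u_0\text{ and }t_1\equiv u_1 .$$
The assertion $\exists\vec z.\,t\bowtie u$ **holds** in the model if $\mu(t)\equiv\mu(u)$ for some choice of *witnesses* $\mu:\vec z\to\mathrm{Der}(T)$.

**Lemma 3.2 (Soundness).** *Let $(T,\equiv)$ be a model. Let $\rho$ be a substitution such that $\rho(S)\subseteq\mathrm{Der}(T)$ and every member of $\rho(A)$ holds. If $S;A\vdash_a\alpha$, then $\rho(\alpha)$ holds.*

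**Proof.** We use induction on the proof, for all $\rho$ at once. Since $\rho(\mathrm{Der}(S))\subseteq\mathrm{Der}(T)$, the quantifier-free rules are sound by the definition of a model. For ∃i, add $\rho(r)$ to the witnesses of the premise.

For ∃e, the assertion $\rho(\exists x.\alpha)$ holds, with some witness $w$ for $x$. Let $\rho'=\rho[x\mapsto w]$. As $x$ is fresh, $\rho'$ satisfies the hypotheses for $(S\cup\{x\};A\cup\{\alpha\})$. Hence $\rho'(\gamma)=\rho(\gamma)$ holds. ∎

### 3.2 Canonical forms

The **kernel** of a state $(S;A)$ is $(T;E)$, where $T=S\cup\mathsf{bv}(A)$ and $E$ is obtained from $A$ by dropping the quantifiers. The state is **consistent** if some ground substitution $\omega$ *solves* $E$, meaning that $\omega(t)=\omega(u)$ for every $t\bowtie u\in E$. We take $\omega$ to be defined on all variables.

In this subsection, fix a sanitized, consistent state, with $T$, $E$ and $\omega$ as above. Write $t\approx u$ if $T;E\vdash_{eq}t\bowtie u$ by a proof without cons. The sides of $E$ lie in $\mathrm{Der}(T)$, so $\approx$ is the least equivalence relation on $\mathrm{Der}(T)$ that contains $E$ and is closed under proj. Induction on proofs gives the following.

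**Observation 3.3.** *If $T;E\vdash_{eq}t\bowtie u$, then $\omega(t)=\omega(u)$. If $t\approx u$, then $t=u$ or $t,u\in\mathsf{st}(E)$.*

Call $\mathsf f(t_0,t_1)$ **open** if $t_0,t_1\in\mathrm{Der}(T)$. Introduce a new constant for each $\approx$-class that has no open member. The **canonical form** of $t\in\mathrm{Der}(T)$ is
$$[t]=\begin{cases}\mathsf f([t_0],[t_1])&\text{if } t\approx \mathsf f(t_0,t_1)\text{ for an open term }\mathsf f(t_0,t_1),\\ \text{the constant of the class of }t&\text{otherwise.}\end{cases}$$

This is a well-defined function of the class of $t$, by induction on the size of $\omega(t)$. Indeed, each $\omega(t_i)$ is a proper subterm of $\omega(t)$. Two open members of one class have the same $\omega$-value, hence the same constructor, and their components are $\approx$-related by proj.

In particular,
$$[\mathsf f(t_0,t_1)]=\mathsf f([t_0],[t_1])\qquad\text{for all }t_0,t_1\in\mathrm{Der}(T).\tag{1}$$
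So setting $t\equiv u$ iff $[t]=[u]$ defines a model, the **canonical model**. Every member of $A$ holds in it, with its own bound variables as witnesses.

Call a $\vdash_{eq}$ proof **normal** if no cons occurs above a proj.

**Lemma 3.4.** *If $[t]=[u]$, then $T;E\vdash_{eq}t\bowtie u$ by a normal proof.*

**Proof.** We use induction on $[t]$. If it is a constant, then $t\approx u$. Otherwise $t\approx\mathsf f(t_0,t_1)$ and $\mathsf f(u_0,u_1)\approx u$ for open terms with $[t_i]=[u_i]$. Apply cons to the two proofs given by the induction hypothesis, and then apply trans. ∎

### 3.3 Deciding derivability

**Theorem 3.5.** *Let $(S;A)$ be sanitized, with kernel $(T;E)$, and let $\alpha=\exists z_1\ldots z_k.\,t\bowtie u$.*

*(a) If $(S;A)$ is consistent and $S;A\vdash_a\alpha$, then $\alpha$ is readable from $S$, and $[\mu(t)]=[\mu(u)]$ for some $\mu:\vec z\to\mathrm{Der}(T)$.*

*(b) If $\alpha$ is readable from $S$, and $T;E\vdash_{eq}\mu(t)\bowtie\mu(u)$ for some $\mu:\vec z\to\mathrm{Der}(T)$, then $S;A\vdash_a\alpha$.*

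**Proof.** (a) Apply Lemma 2.4, and then Lemma 3.2 with the canonical model and the identity substitution.

(b) Starting from $\mu(t)\bowtie\mu(u)$, apply ∃i for $z_k,\dots,z_1$ in turn. Each conclusion arises from $\alpha$ by dropping some initial quantifiers and replacing their variables by terms in $\mathrm{Der}(T)$. It is therefore readable from $T$, and Observation 2.3 gives the side condition. We obtain a proof of $T;E\vdash\alpha$ without ∃e, which stays valid if $E$ is enlarged.

Now work backwards from $S;A\vdash\alpha$. Apply ∃e to each quantifier in $A$, outermost first, using ax for the first premise. The sequent left to prove is $T;E'\vdash\alpha$ for some $E'\supseteq E$. ∎

**Theorem 3.6.** *For sanitized, consistent $(S;A)$, one can decide $S;A\vdash_a\alpha$ in time polynomial in the dag size of the input.*

**Proof.** By Lemma 3.4 and Theorem 3.5(b), the necessary conditions in Theorem 3.5(a) are also sufficient. Reject if $T$ is empty or $\alpha$ is not readable.

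Compute $\approx$ by saturation on the derivable subterms of $E$. By Observation 3.3, all other classes are singletons. This gives a dag for the canonical forms of all derivable subterms of $E$ and $\alpha$, with one node per class.

Obtain $\hat t$ and $\hat u$ from the sides $t$ and $u$ of $\alpha$ by replacing each public term $p$ by $[p]$. By (1), $[\mu(t)]$ is the instance of $\hat t$ under $z_j\mapsto[\mu(z_j)]$, and likewise for $u$. Also by (1), every ground term over the new constants is a canonical form. There is at least one such constant, since $T\neq\varnothing$.

Hence a suitable $\mu$ exists iff $\hat t$ and $\hat u$ are unifiable. Unifiability of terms given as dags is decidable in linear time [PW78]. ∎

## 4 Protocols and attacks

A **protocol** is a finite set of *roles*. A role is a sequence $(\beta_1,\alpha_1)\ldots(\beta_l,\alpha_l)$ of pairs of assertions, where $\alpha_j$ is sent on receiving $\beta_j$. A free variable is an *agent variable* if it first occurs in a send, and an *intruder variable* otherwise. The protocol comes with finitely many agents $a$, each with a finite set $X_a$ of initially known ground terms.

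A **session** is a prefix of a role, played by an honest agent, with names substituted for its agent variables. Different sessions use disjoint variables. Let
$$\xi=(u_1:\beta_1\Rightarrow\alpha_1),\ \dots,\ (u_n:\beta_n\Rightarrow\alpha_n)$$
be an interleaving of sessions, where $u_i$ is the agent performing step $i$. Only intruder variables remain free in $\xi$, so:

> **(O)** Every free variable of $\alpha_i$ is free in some $\beta_j$ with $j\le i$.

Put
$$A_i=\{\alpha_1,\dots,\alpha_i\},\qquad S_i=X_I\cup\mathsf{pubs}(A_i),\qquad B_i=\{\beta_j\mid j\le i,\ u_j=u_i\}.$$

**Definition 4.1.** Let $\gamma$ be an assertion, and write $\beta_{n+1}=\gamma$. Let $\sigma$ be a ground substitution on the free variables of $\xi$. The pair $(\xi,\sigma)$ is an **attack** on the secrecy of $\gamma$ if
$$\begin{aligned}
(\mathrm I_i)\quad&\sigma(S_{i-1});\sigma(A_{i-1})\vdash_a\sigma(\beta_i)&&\text{for }1\le i\le n+1,\\
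(\mathrm H_i)\quad&X_{u_i}\cup\mathsf{pubs}(B_i);B_i\vdash_a\alpha_i&&\text{for }1\le i\le n.
\end{aligned}$$

The conditions with $i\le n$ say that $(\xi,\sigma)$ is a run, and $(\mathrm I_{n+1})$ says that the secret leaks. As in [RSS22], the honest agents' conditions $(\mathrm H_i)$ do not involve $\sigma$.

**Definition 4.2.** The **$K$-bounded insecurity problem** asks, given a protocol and $\gamma$, whether there is an attack with at most $K$ sessions. The bound $K$ is fixed or given in unary.

## 5 Insecurity is in NP

### 5.1 Preliminaries

List the conditions in the order $(\mathrm I_1),(\mathrm H_1),\dots,(\mathrm I_n),(\mathrm H_n),(\mathrm I_{n+1})$. Their left-hand sides are sanitized, since $\mathsf{pubs}(\sigma(\alpha))=\sigma(\mathsf{pubs}(\alpha))$.

**Lemma 5.1.** *If all conditions before a given one are satisfied, then its left-hand side is consistent. In an attack, every name in the assertions of $\xi$ or the values of $\sigma$ occurs in some $X_a$.*

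**Proof.** Consider the model $(\mathcal N,=)$, whose derivable terms are all the ground terms. Go along the satisfied conditions and apply Lemma 3.2, with $\rho$ the identity for $(\mathrm I_j)$ and $\rho=\sigma$ for $(\mathrm H_j)$. This shows in turn that $\sigma(\beta_1),\sigma(\alpha_1),\dots$ hold.

So the assertions on the left of the given condition hold under $\sigma$. Their bound variables are distinct, so their witnesses combine with $\sigma$ into a ground substitution that solves the kernel.

By Lemma 2.4, every name on the right of a satisfied condition occurs on its left. The second claim follows by induction along the list, using (O). ∎

Fix an attack $(\xi,\sigma)$, with all bound variables of $\xi$ and $\gamma$ distinct. Nothing is derivable from the empty state, so $(\mathrm I_1)$ lets us pick a term $\mathsf m\in X_I$.

Let $(T_i;E_i)$ be the kernel of $(S_i;A_i)$. Then $\sigma(T_i;E_i)$ is the kernel of $\sigma(S_i;A_i)$. By Lemma 5.1, some ground substitution $\omega$ solves $\sigma(E_n)$, and hence every $\sigma(E_i)$.

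For each $i\le n+1$, Theorem 3.5(a) gives witnesses for $\sigma(\beta_i)$. Let $\tau$ extend $\sigma$ by all these witnesses. It agrees with $\sigma$ on the terms of every $T_i$ and $E_i$. Using Lemma 3.4, we have:

> **(W)** If $\beta_i=\exists\vec z.\,t\bowtie u$, then $\sigma(\mathsf{pubs}(\beta_i))$ and $\tau(\vec z)$ lie in $\mathrm{Der}(\sigma(T_{i-1}))$, and $\tau(t)\bowtie\tau(u)$ has a normal proof from $\sigma(T_{i-1};E_{i-1})$.

### 5.2 The small substitution $\sigma^*$

Let $C$ be the set of subterms of $X_I$, $\xi$ and $\gamma$, and let $D$ be the set of its compound members.

**Definition 5.2.** A compound term $t$ is **zappable** if $\omega(t)\notin\omega(\tau(D))$. The **zap** of a term is
$$\overline t=\begin{cases}t&\text{if $t$ is atomic,}\\ \mathsf m&\text{if $t$ is zappable,}\\ \mathsf f(\overline{t_0},\overline{t_1})&\text{if $t=\mathsf f(t_0,t_1)$ is not zappable.}\end{cases}$$
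Put $\tau^*(x)=\overline{\tau(x)}$, and let $\sigma^*$ be the restriction of $\tau^*$ to the domain of $\sigma$.

The substitution $\sigma^*$ is ground. Two compound terms with the same $\omega$-value are either both zappable or both not. No member of $\tau(D)$ is zappable, so induction on $c$ gives the following.

**Observation 5.3.**

*(a) For $c\in C$, we have $\overline{\tau(c)}=\tau^*(c)$.*

*(b) For $c\in\mathsf{st}(T_i)\cup\mathsf{st}(E_i)$, every zappable subterm of $\sigma(c)$ is a subterm of $\sigma(x)$ for some $x$ free in $A_i$. In particular, it is ground.*

**Lemma 5.4.** *Let $t\in\mathrm{Der}(\sigma(T_i))$. Then $\mathrm{Der}(\sigma^*(T_i))$ contains*

*(i) the term $\overline t$, and*

*(ii) the terms $\overline{s_0}$ and $\overline{s_1}$, for every zappable subterm $\mathsf f(s_0,s_1)$ of $t$.*

**Proof.** We use induction on $i$ and, for fixed $i$, on the derivation of $t$.

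- **$t=\sigma(c)$ with $c\in T_i$.** Then $\overline t=\sigma^*(c)$, which gives (i). By Observation 5.3(b) and (O), a zappable subterm of $t$ lies in $\sigma(x)$ for some $x$ free in a $\beta_j$ with $j\le i$. It is thus a subterm of $\sigma(p)$ for some $p\in\mathsf{pubs}(\beta_j)$. By (W), $\sigma(p)\in\mathrm{Der}(\sigma(T_{j-1}))$. Since $j-1<i$ and $T_{j-1}\subseteq T_i$, the outer induction hypothesis gives (ii).

- **$t=\mathsf f(t_0,t_1)$ comes from a constructor rule.** Then $\overline t$ is $\mathsf m$ or $\mathsf f(\overline{t_0},\overline{t_1})$, and both are derivable. Claim (ii) for $t$ itself is (i) for the premises. For proper subterms it is (ii) for the premises.

- **$t$ comes from a destructor rule with major premise $r$.** Claim (ii) is inherited from $r$. If $r$ is zappable, (i) follows from (ii) for $r$. Otherwise the same destructor takes $\overline r$ to $\overline t$, because the zap fixes keys and their inverses. ∎

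**Lemma 5.5.** *If $t\bowtie u$ has a normal proof from $\sigma(T_i;E_i)$, then $\sigma^*(T_i;E_i)\vdash_{eq}\overline t\bowtie\overline u$.*

**Proof.** We use induction on the proof. By Observation 3.3, the two sides of every equality in it have the same $\omega$-value. The case ax follows from Observation 5.3(a), and eq follows from Lemma 5.4. The cases sym and trans are immediate.

- **cons.** If both sides are zappable, the goal is $\mathsf m\bowtie\mathsf m$, which follows by eq. If neither is, apply cons to the zapped premises.

- **proj, with premise $a\bowtie b$.** By Lemma 5.4, the zaps of the four components are derivable. If $a=b$, then $t=u$ and eq applies.

  Suppose $a\neq b$. Normality gives $a\approx b$, so $a,b\in\mathsf{st}(\sigma(E_i))$ by Observation 3.3. If they were zappable, they would be ground by Observation 5.3(b), and then $a=\omega(a)=\omega(b)=b$. So neither is zappable, and proj takes $\overline a\bowtie\overline b$ to $\overline t\bowtie\overline u$. ∎

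**Theorem 5.6.** *The pair $(\xi,\sigma^*)$ is an attack. The values of $\sigma^*$ have at most $2|D|$ distinct compound subterms in all.*

**Proof.** The conditions $(\mathrm H_i)$ are unchanged. For $(\mathrm I_i)$, let $\beta_i=\exists\vec z.\,t\bowtie u$. Apply Lemmas 5.4 and 5.5 to (W), and rewrite the results by Observation 5.3(a). We find that $\sigma^*(\mathsf{pubs}(\beta_i))$ and $\tau^*(\vec z)$ lie in $\mathrm{Der}(\sigma^*(T_{i-1}))$, and that
$$\sigma^*(T_{i-1};E_{i-1})\vdash_{eq}\tau^*(t)\bowtie\tau^*(u).$$
The terms in $\sigma^*(\mathsf{pubs}(\beta_i))$ are ground, so Lemma 2.1(a) puts them in $\mathrm{Der}(\sigma^*(S_{i-1}))$. Thus $\sigma^*(\beta_i)$ is readable from $\sigma^*(S_{i-1})$, and Theorem 3.5(b) gives $(\mathrm I_i)$.

A compound subterm of $\overline{\sigma(x)}$ is either a subterm of $\mathsf m$, and so in $D$, or equals $\overline s$ for a compound, non-zappable subterm $s$ of $\sigma(x)$. Such an $s$ is ground, so $s=\omega(s)\in\omega(\tau(D))$. Each case contributes at most $|D|$ terms. ∎

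### 5.3 The NP algorithm

**Theorem 5.7.** *For $K$ fixed or given in unary, the $K$-bounded insecurity problem for assertions is in NP.*

**Proof.** Guess an interleaving $\xi$ of at most $K$ sessions, and a ground substitution given by a dag with at most $2|D|$ compound nodes. Use only names from the input. The guess has polynomial size, and by Theorem 5.6 and Lemma 5.1 some guess is an attack whenever an attack exists.

Check $(\mathrm I_1),(\mathrm H_1),\dots,(\mathrm I_{n+1})$ in this order, rejecting at the first failure. By Lemma 5.1, each condition reached has a consistent left-hand side. Theorem 3.6 therefore decides it in polynomial time. ∎

## 6 Extended syntax

The main proof is now complete. We next adapt it to the richer syntax sketched in [RSS22] and developed in [RSS23]:
$$\alpha::=t\bowtie u\mid P(b_1,\dots,b_r)\mid b\twoheadleftarrow\ell\mid b\ \mathit{says}\ \alpha\mid\alpha\wedge\alpha\mid\exists x.\alpha .$$
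In protocols and secrets, $b$ and the $b_j$ are atomic. The list $\ell$ consists of names, and we treat it as a set. The new rules are the usual ∧i and ∧e, and the following.

- **prom:** from $t\twoheadleftarrow\{n\}$ infer $t\bowtie n$.
- **wk:** from $t\bowtie n$ infer $t\twoheadleftarrow\ell$, if $n\in\ell\subseteq\mathrm{Der}(S)$.
- **int:** from $t\twoheadleftarrow\ell_1,\dots,t\twoheadleftarrow\ell_r$ infer $t\twoheadleftarrow\ell_1\cap\dots\cap\ell_r$.
- **subst:** from $t\twoheadleftarrow\ell$ and $t\bowtie u$ infer $u\twoheadleftarrow\ell$.
- **say:** from $\alpha$ infer $pk_a\ \mathit{says}\ \alpha$, if the secret key $sk_a$ is in $\mathrm{Der}(S)$.

The condition $\ell\subseteq\mathrm{Der}(S)$ in wk is taken from [RSS23]. It is absent from [RSS22], and our proof uses it.

In ∃i, occurrences inside equalities are treated as before. Any other occurrence is abstractable exactly when it is a whole argument $b$ or $b_j$. Each $X_a$ contains all the public keys, and initial states may contain ground predicates over $X_a$.

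**Theorem 6.1.** *With these rules, and $K$ fixed or in unary, the $K$-bounded insecurity problem is in NP.*

**Proof.** We give the changes to each step. Call an assertion an *atom* if it is neither a conjunction nor existentially quantified. Let $\vdash_{eq}$ include the four list rules.

*Readability.* Count arguments, list entries and speakers among the sides of an assertion. Lemma 2.4 persists, since the only terms that the new rules introduce are derivable list entries and public keys.

*Models.* An *unfolding* of an assertion splits conjunctions, drops quantifiers, and optionally *enters* a formula $b\ \mathit{says}\ \delta$ by replacing it with $\delta$, until only atoms remain. The kernel uses the unfolding that enters nothing, and adds the dropped variables to $S$. Consistency now also requires $\omega$ to make the memberships in $E$ true.

A model has an additional set $H$ of atoms other than equalities, such that $\equiv$ and $H$ are together closed under the list rules. An assertion holds if it has an unfolding, and witnesses in $\mathrm{Der}(T)$ for the dropped variables, under which:

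- every remaining atom belongs to $\equiv$ or $H$;
- the speaker of every entered formula is some $pk_a$ with $sk_a\in\mathrm{Der}(T)$.

Each new rule is sound by this definition, so Lemma 3.2 persists. For Lemma 5.1, let $H$ consist of the true memberships and all predicate and *says* atoms without free variables.

*Canonical forms.* Define $\approx$ as before, by $\vdash_{eq}$ proofs without cons. Every equality or membership provable in $\vdash_{eq}$ is true under $\omega$, so each term involved in a list rule has a name as its $\omega$-value. Such a term is atomic and derivable, hence in $\mathsf{st}(T)$. Observation 3.3 therefore holds with $\mathsf{st}(T)\cup\mathsf{st}(E)$ in place of $\mathsf{st}(E)$.

The class of such a term $t$ has no open member, so $[t]=[u]$ implies $t\approx u$. We thus obtain a model by letting $H$ consist of the memberships provable without cons and the predicate and *says* atoms of $E$. Every member of $H$ has a normal proof.

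As in Theorem 3.5, soundness gives every derivable assertion an unfolding and witnesses whose atoms have normal proofs. Conversely, given $\vdash_{eq}$ proofs of the atoms and the required secret keys, ∧i, say and ∃i rebuild a readable assertion. The rules ∧e and ∃e then discharge the kernel.

*Zapping.* Let $\tau$ collect the witnesses of these unfoldings. Let $\omega$ send every variable still bound inside a *says* atom to $\mathsf m$, so that zapping commutes with renaming those variables. By Observation 5.3(a), an atom $\tau(\delta)\in\sigma(E_i)$ then gives $\tau^*(\delta)\in\sigma^*(E_i)$.

The list rules and the entered speakers involve only atomic terms, which the zap fixes. Their derivability conditions are preserved by Lemma 5.4, whose proof is unchanged. So Lemma 5.5 and Theorem 5.6 persist, with the same unfoldings.

*Checking.* Compute $\approx$ with one more saturation step: merge a class with that of $n$ when the lists that $E$ attaches to its members intersect in $\{n\}$. A readable membership $t\twoheadleftarrow\ell$ is in $H$ iff $t\approx n$ for some $n\in\ell$, or $\ell$ is an intersection of lists attached to the class of $t$. This description is complete because wk requires $t\approx n$, and then every list provable for $t$ contains $n=\omega(t)$. To test the second alternative, intersect all attached lists that contain $\ell$.

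To verify a derivability, check readability and guess an unfolding. Also guess the witnesses for those variables that occur as entered speakers or in atoms other than equalities. These witnesses lie in $\mathsf{st}(T)\cup\mathsf{st}(E)$, since each is atomic and derivable, or occurs in an atom of $E$. Check their derivability, those atoms and the speakers directly. Finally, unify the equalities simultaneously in the remaining variables, as in Theorem 3.6. This takes nondeterministic polynomial time, which suffices for the algorithm of Theorem 5.7. ∎

## 7 Future work

Our argument depends on a consistent state having a single canonical model. Unrestricted disjunction calls for a family of models, and some branches may be inconsistent, so the proof does not cover it.

Canonical forms also rely on the constructors being free. It would be interesting to know whether unification modulo a theory such as XOR can take the place of syntactic unification in Theorem 3.6.
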